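\documentclass{llncs}
\usepackage{amsmath,amssymb,times}
\newenvironment{proofclaim}{\par\noindent{\em Proof:}\/}{\par\medskip}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Ax{\mathbf{A}}
\def\Ru{\mathbf{R}}
\def\Ag{\mathbf{Ag}}
\def\L{\mathbf{L}}
\def\D{\mathbf{D}}
\def\C{\mathcal{C}}
\def\kall{\mathbf{all}}
\def\kdox{\mathbf{dox}}
\def\kepi{\mathbf{epi}}
\def\kpar{\mathbf{par}}
\def\kint{\mathbf{int}}
\def\sta{\mathbf{sta}}
\def\IPL{\mathbf{IPL}}
\def\PSPACE{\mathbf{PSPACE}}
\def\Log{\mathtt{Log}}
\def\pa{\mathbf{a}}
\def\pb{\mathbf{b}}
\def\eps{\varepsilon}
\def\sq{\sqsubseteq}
\def\cov{\rightsquigarrow}
\newcommand{\bx}[1]{{\lbrack#1\rbrack}}
\newcommand{\di}[1]{{\langle#1\rangle}}
\begin{document}
\title{Intuitionistic modal logics:\\ epistemic reasoning in finite frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\section{Introduction}
Extending the intuitionistic epistemic logics of Artemov and Protopopescu~\cite{AP}, Balbiani~\cite{Bal} gives each group $\alpha$ of agents a box $\bx\alpha$ and a diamond $\di\alpha$ in the style of P\v{r}enosil~\cite{Pre}.
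His main theorem~\cite[Propositions~27 and~28]{Bal} is the completeness of eight logics: $\L_\kall$, $\L_\kdox$, $\L_\kepi$, $\L_\kpar$ and their versions $\L_\kall^\D$, $\L_\kdox^\D$, $\L_\kepi^\D$, $\L_\kpar^\D$ with distributed knowledge.
The countermodels it provides are infinite.
Balbiani conjectures that the eight logics are decidable.
He also conjectures complete semantics for the extensions of $\L_\kpar$ and $\L_\kpar^\D$ by positive introspection and by negative introspection, and he asks for a treatment of common knowledge.

Several questions of this sort have been answered for languages without diamonds.
Krupski and Yatmanov~\cite{KY} show that the logic of Artemov and Protopopescu is $\PSPACE$-complete, Murai and Sano~\cite{MS} decide logics of distributed knowledge, and J\"ager and Marti~\cite{JM} and Zenger~\cite{Zen} axiomatize common knowledge.
With P\v{r}enosil's diamond, Balbiani and Gencer~\cite{BG1,BG2} decide the mono-agent logic of all frames, even in a richer language.

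We strengthen Balbiani's theorem and prove his three conjectures.
Let $\L_\kint$ and $\L_\kint^\D$ be the extensions of $\L_\kpar$ and $\L_\kpar^\D$ by $\bx\alpha p\to\bx\alpha\bx\alpha p$.
For every finite nonempty set of agents, our main results are the following.
\begin{enumerate}
\item $\L_\kint$ and $\L_\kint^\D$ coincide with both of the introspective extensions proposed in~\cite{Bal}, and they are complete for the classes conjectured there (Proposition~\ref{p:conj}).
\item All ten logics are complete for the {\em finite}\/ frames of their classes, and are decidable (Proposition~\ref{p:main}).
\item For the eight original logics, frames of exponential size suffice, even with finitely many global hypotheses and with a box and a diamond of common knowledge, which we axiomatize (Proposition~\ref{p:ck}).
Without hypotheses and common knowledge, these eight logics are $\PSPACE$-complete (Proposition~\ref{p:pspace}).
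\item For $\L_\kint$ and $\L_\kint^\D$, Item~2 extends to finitely many global hypotheses exactly when there is one agent.
With two or more agents, derivability from such hypotheses is undecidable (Proposition~\ref{p:undec}).
\end{enumerate}
The last item shows that, with several agents, the introspective case of Item~2 cannot be obtained by filtration.
We obtain it by a selection in layers, whose termination rests on the well-quasi-ordering of downward closed sets of trees.

\section{Syntax}
\paragraph{Formulas}
We fix a countably infinite set of {\em atoms}\/ and a finite nonempty set $\Ag$ of {\em agents.}
A {\em group}\/ is a nonempty subset of $\Ag$.
With $p$ an atom and $\alpha$ a group, {\em formulas}\/ are given by
$$A::=p\mid(A\to A)\mid\top\mid\bot\mid(A\vee A)\mid(A\wedge A)\mid\bx\alpha A\mid\di\alpha A.$$
We abbreviate $A\to\bot$ by $\neg A$.
The {\em depth}\/ of a formula is the greatest number of nested modal operators in it.

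\paragraph{$\star$-formulas}
The {\em $\star$-formulas}\/ are obtained by also allowing the operators $\bx{\alpha^\star}$ and $\di{\alpha^\star}$ of common knowledge.
We put $E_\alpha A=\bigwedge_{a\in\alpha}\bx{\{a\}}A$ and $\hat E_\alpha A=\bigvee_{a\in\alpha}\di{\{a\}}A$.

\section{Relational semantics}
\paragraph{Frames}
A {\em frame}\/ $(W,\leq,R)$ consists of a nonempty preordered set and of a binary relation $R(\alpha)$ on $W$ for each group $\alpha$.
Relations are composed from left to right.
The frame is {\em reflexive,} {\em symmetric,} or a {\em partition}\/ if every $R(\alpha)$ is reflexive, symmetric, or an equivalence relation.
It is
\begin{itemize}
\item {\em doxastic}\/ if $R(\alpha)\subseteq{\leq}$ for all $\alpha$,
\item {\em epistemic}\/ if it is doxastic and every ${\leq}\circ R(\alpha)$ is serial,
\item {\em introspective}\/ if it is reflexive and symmetric and, for all $\alpha$, $R(\alpha)\circ{\leq}\circ R(\alpha)\subseteq{\leq}\circ R(\alpha)\circ{\leq}$,
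\item {\em standard}\/ if $R(\alpha\cup\beta)=R(\alpha)\cap R(\beta)$ for all $\alpha,\beta$.
\end{itemize}

\paragraph{Basic classes and relaxed classes}
Let $\C_\kall$, $\C_\kdox$, $\C_\kepi$, $\C_\kpar$ and $\C_\kint$ consist of all frames, the doxastic frames, the epistemic frames, the partitions and the introspective partitions.\footnote{The two completeness conjectures of~\cite{Bal} also mention the inclusion with $\geq$ in place of $\leq$, and variants with $R(\alpha)^{-1}$. As $R(\alpha)$ is symmetric, taking converses shows that both conjectures are about $\C_\kint$ and $\C_\kint^\sta$.}
For each of these five {\em kinds}\/ $x$, let $\C_x^\sta$ consist of the standard frames in $\C_x$.
These are the ten {\em basic classes.}

When a basic class $\C$ is under discussion, $\alpha\sq\beta$ means $\alpha\subseteq\beta$ if $\C$ is given as $\C_x^\sta$, and $\alpha=\beta$ otherwise.
The {\em relaxed class}\/ $\overline\C$ consists of the frames in which $\alpha\sq\beta$ implies $R(\beta)\subseteq R(\alpha)$ and which are, according to the kind of $\C$, arbitrary, doxastic, epistemic, reflexive and symmetric, or introspective.
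Thus $\C\subseteq\overline\C$.

\paragraph{Satisfiability}
A {\em model}\/ is a frame together with a valuation $V$ assigning an upward closed set to each atom.
Put $R^\cup(\alpha)=\bigcup_{a\in\alpha}R(\{a\})$ and let $^+$ denote transitive closure.
Atoms and propositional connectives have their usual intuitionistic clauses, and
\begin{itemize}
\item $s\models\bx\alpha A$ iff $t\models A$ for all $t$ with $s\,({\leq}\circ R(\alpha))\,t$,
\item $s\models\di\alpha A$ iff $t\models A$ for some $t$ with $s\,({\geq}\circ R(\alpha))\,t$,
\item $s\models\bx{\alpha^\star}A$ iff $t\models A$ for all $t$ with $s\,({\leq}\circ R^\cup(\alpha))^+\,t$,
\item $s\models\di{\alpha^\star}A$ iff $t\models A$ for some $t$ with $s\,({\geq}\circ R^\cup(\alpha))^+\,t$.\footnote{The first two clauses are those of~\cite{Bal}, where no clauses for common knowledge are fixed. The third adapts the clause of~\cite{JM}, and the fourth is its dual.}
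\end{itemize}
By induction, every $\star$-formula is satisfied on an upward closed set ({\em heredity}\/).

\paragraph{Truth and validity}
A $\star$-formula is {\em true}\/ in a model if all states satisfy it, and {\em valid}\/ in a frame if it is true in all models on that frame.
We write $\Log(\C)$ for the set of formulas valid throughout $\C$.
A {\em $\C$-model}\/ is a model on a frame in $\C$.

\section{Results about validities}
The next two propositions supply the soundness facts that we need beyond those of~\cite{Bal}, whose numbering of axioms and rules we keep.

\begin{proposition}\label{p:S}
In an introspective model, $S_\alpha={\leq}\circ R(\alpha)\circ{\leq}$ is a preorder containing $\leq$.
Moreover, $s\models\bx\alpha A$ iff all $S_\alpha$-successors of $s$ satisfy $A$, and $s\models\di\alpha A$ iff some $S_\alpha$-predecessor of $s$ satisfies $A$.
Hence the following are valid in introspective frames:
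$$\begin{array}{l@{\qquad}l}
(\Ax14)\ \bx\alpha p\to\bx\alpha\bx\alpha p,&(\Ax15)\ \di\alpha\di\alpha p\to\di\alpha p,\\
(\Ax16)\ \di\alpha p\to\bx\alpha\di\alpha p,&(\Ax17)\ \di\alpha\bx\alpha p\to\bx\alpha p.
\end{array}$$
\end{proposition}
\begin{proof}
Reflexivity gives ${\leq}\subseteq S_\alpha$, and the defining inclusion gives transitivity.
By symmetry, $S_\alpha^{-1}={\geq}\circ R(\alpha)\circ{\geq}$.
The two equivalences now follow from heredity, and the four validities from transitivity.
\qed\end{proof}

\begin{proposition}\label{p:rules}
In every model, all instances of
$$(\Ax18)\ \bx{\alpha^\star}p\to E_\alpha(p\wedge\bx{\alpha^\star}p),\qquad(\Ax19)\ \hat E_\alpha(p\vee\di{\alpha^\star}p)\to\di{\alpha^\star}p$$
are true, and all instances of the following rules preserve truth:
$$(\Ru1)\ \frac{p\to q}{\bx\alpha p\to\bx\alpha q},\quad(\Ru2)\ \frac{p\to q}{\di\alpha p\to\di\alpha q},\quad(\Ru3)\ \frac{\di\alpha p\to q\vee\bx\alpha(p\to r)}{\di\alpha p\to q\vee\di\alpha r},$$
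$$(\Ru4)\ \frac{q\to E_\alpha(p\wedge q)}{q\to\bx{\alpha^\star}p},\qquad(\Ru5)\ \frac{\hat E_\alpha(p\vee q)\to q}{\di{\alpha^\star}p\to q}.$$
\end{proposition}
\begin{proof}
The axioms, $(\Ru1)$ and $(\Ru2)$ are immediate.
For $(\Ru4)$ and $(\Ru5)$, use induction on the length of a path.
For $(\Ru3)$, let $\di\alpha A\to B\vee\bx\alpha(A\to C)$ be true, and let $s\geq t\,R(\alpha)\,u$ with $u\models A$.
Then $t\models\di\alpha A$, so $t\models B$ or $u\models C$.
Hence $s\models B\vee\di\alpha C$.
\qed\end{proof}

\section{Results about logics}
We first pass from relaxed classes to basic classes at quadratic cost.\footnote{The idea of giving each edge its own copies of its endpoints, inside $\leq$-clusters, comes from~\cite[Proposition~17]{Bal}. The version below yields standard frames at the same time.}
We then construct finite introspective countermodels.

\begin{proposition}\label{p:std}
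Let $\C$ be a basic class.
For every $\overline\C$-model there is a $\C$-model in which the same $\star$-formulas are true.
If the former has $m$ states, the latter has at most $2^{|\Ag|+2}m^2$ states.
\end{proposition}
\begin{proof}
Given $(W,\leq,R,V)$, let $W'$ consist of $W$ and of new states $(s,t,\alpha,0)$ and $(s,t,\alpha,1)$ whenever $s\,R(\alpha)\,t$.
Let $\pi:W'\to W$ fix $W$ and send these two states to $s$ and $t$.
Put $x\leq'y$ iff $\pi x\leq\pi y$, and $V'(p)=\pi^{-1}V(p)$.
Let $R'(\beta)$ consist of the pairs $((s,t,\alpha,0),(s,t,\alpha,1))$ with $\beta\sq\alpha$.
For the kinds $\kpar$ and $\kint$, add their converses and the identity, which gives an equivalence relation.

The map $\pi$ sends $R'(\beta)$ into $R(\beta)$.
Conversely, if $\pi x\leq s\,R(\beta)\,t$ then $x\leq'(s,t,\beta,0)\,R'(\beta)\,(s,t,\beta,1)$, and likewise for $\geq$.
By induction, $x$ and $\pi x$ satisfy the same $\star$-formulas.
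The same two facts show that being doxastic, epistemic or introspective is preserved.
Finally, if $\sq$ is inclusion then the new frame is standard, because $\beta\cup\gamma\subseteq\alpha$ iff $\beta\subseteq\alpha$ and $\gamma\subseteq\alpha$.
\qed\end{proof}

\paragraph{Saturated models}
For the rest of this section, $\C$ is $\C_\kint$ or $\C_\kint^\sta$.
Being a $\overline\C$-model and satisfying a formula are first-order conditions.
Passing to an elementary extension~\cite{CK}, we may therefore assume that a given $\overline\C$-model $M=(W,\leq,R,V)$ is $\omega$-saturated.
This means that every finitely satisfiable set of first-order conditions on one state, with finitely many parameters, is satisfied.

An {\em index}\/ is a group or a new symbol $\infty$.
We put $\alpha\sq\infty$ for all indices $\alpha$, and $S_\infty={\leq}$.
Every $S_\alpha$ is then a preorder, and $\alpha\sq\beta$ implies $S_\beta\subseteq S_\alpha$.

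\paragraph{Trees}
A {\em colouring}\/ is a map $c$ from $W$ to the subsets of a finite set, such that $x\leq y$ implies $c(x)\subseteq c(y)$ and each $c^{-1}(\kappa)$ is first-order definable without parameters.
A {\em $c$-tree}\/ is a finite rooted tree whose nodes are labelled by pairs (index, colour), the index of a child being $\sq$ that of its parent.
A state $x$ {\em sees}\/ a tree with root label $(\alpha,\kappa)$ if some $y$ with $x\,S_\alpha\,y$ and $c(y)=\kappa$ sees all its immediate subtrees.
For each tree, this is a first-order condition on $x$.
Let $F_\alpha(x)$ be the set of $c$-trees with root index $\alpha$ that $x$ sees, and put
$$x\cov_\alpha y\quad\text{iff}\quad F_\alpha(y)\subseteq F_\alpha(x).$$

By the theorem of Nash-Williams and Laver~\cite{NW,Lav}, finite rooted trees with labels in a finite set are better-quasi-ordered by label-preserving homeomorphic embedding.
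We use the following consequence: any set of such trees is well-quasi-ordered, and so is the family of its downward closed subsets, under inclusion.\footnote{Tree embeddings have recently been applied to transitive logics in the style of Fischer Servi by Girlando {\em et al.}~\cite{GKMS}, Piazza~\cite{Pia} and Fern\'andez-Duque~\cite{FD}. Trees realized in saturated models are used for classical logics in~\cite{PS}. Our frames need not satisfy Fischer Servi's confluence conditions, and our diamond looks backwards along $S_\alpha$. The layers in Proposition~\ref{p:fmp} deal with the latter point.}

Each $F_\alpha(x)$ is downward closed among the $c$-trees with root index $\alpha$.
Indeed, suppose $x$ sees a tree, and let $f$ assign the witnessing states to its nodes.
If a node $n$ has index $\beta$, all its ancestors have indices $\sqsupseteq\beta$.
Hence $x\,S_\beta\,f(n)$, and $f(n')\,S_\beta\,f(n)$ for all ancestors $n'$ of $n$.
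So $f$ provides witnesses for every embedded tree.

\begin{proposition}\label{p:trees}
Let $c$ be a colouring and let $\alpha,\beta$ be indices.
\begin{enumerate}
\item $\cov_\alpha$ is a preorder containing $S_\alpha$.
\item If $\alpha\sq\beta$ then ${\cov_\beta}\subseteq{\cov_\alpha}$.
\item If $x\cov_\alpha y$ then there is $z$ with $x\,S_\alpha\,z$, $c(z)=c(y)$ and $z\cov_\alpha y$.
\item For every $x$, the set $\{y:x\cov_\alpha y\}$ is definable without parameters.
\item There is a finite $Z\subseteq W$ such that for each $x\in W$, some $z\in Z$ has $c(z)=c(x)$ and $x\cov_\alpha z$.
\item If $X\subseteq W$ is definable with parameters, there is a finite $Y\subseteq X$ such that for each $x\in X$, some $y\in Y$ has $c(y)=c(x)$ and $y\cov_\alpha x$.
\item If $c$ factors through a colouring $c'$, the relation $\cov_\alpha$ of $c'$ is contained in that of $c$.
\end{enumerate}
\end{proposition}
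\begin{proof}
(1) follows from the transitivity of $S_\alpha$.

(2) Let $x\cov_\beta y$ and $t\in F_\alpha(y)$.
Placing $t$ under a root labelled $(\beta,c(y))$ gives a tree seen by $y$, hence by $x$.
So an $S_\beta$-successor of $x$ sees $t$.
As $S_\beta\subseteq S_\alpha$, so does $x$.

(3) Place finitely many members of $F_\alpha(y)$ under a root labelled $(\alpha,c(y))$.
The result is seen by $y$, hence by $x$.
So the conditions on $z$ are finitely satisfiable, and saturation applies.

(4) The trees with root index $\alpha$ outside $F_\alpha(x)$ have finitely many minimal members, and $x\cov_\alpha y$ iff $y$ sees none of these.

(5) For each colour, choose states of that colour realizing the finitely many minimal values of $F_\alpha$ on it.

(6) Consider the values of $F_\alpha$ on the members of $X$ of one colour.
By saturation, every nonempty chain of values is bounded by a value.
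By Zorn's Lemma, every value lies below a maximal one.
The maximal values form an antichain, so there are finitely many.
Choose a state for each.

(7) If $y$ sees a $c$-tree, recolour its nodes by the $c'$-colours of their witnesses.
Then $y$ sees the new tree, and any state that sees the new tree sees the old one.
\qed\end{proof}

\begin{proposition}\label{p:fmp}
Let $\C$ be $\C_\kint$ or $\C_\kint^\sta$.
A formula that fails in some $\overline\C$-model fails in a finite $\C$-model.
\end{proposition}
\begin{proof}
Let $A$ fail in a saturated $\overline\C$-model $M$.
Let $\Sigma$ be the set of its subformulas and $d$ its depth.
Numbers (1)--(7) refer to Proposition~\ref{p:trees}.

\paragraph{The layers}
For $k=0,\ldots,d$ we define a colouring $c_k$ and a finite set $W_k$ of pairs (index, state).
We write $F^k_\alpha$ and $\cov^k_\alpha$ for the notions attached to $c_k$.
Start with $c_0(x)=\{B\in\Sigma:x\models B\}$.

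Suppose $c_k$ is given.
Let $Y_k$ be given by~(6) for $X=W$ and the index $\infty$.
If $k=d$, let also $Z$ be given by~(5) for $\infty$.
The {\em roots}\/ are the pairs $(\infty,x)$ with $x\in Y_k$ and, if $k=d$, those with $x\in Z$.
For each state $x$ and group $\alpha$, apply~(6) with index $\alpha$ to $\{v:x\,({\leq}\circ R(\alpha))\,v\}$, obtaining a finite set $Y(x,\alpha)$.
For each $v$ in it, fix $u$ with $x\leq u\,R(\alpha)\,v$.
The {\em children}\/ of $(\beta,x)$ are all the pairs $(\beta,u)$ and $(\alpha,v)$ so obtained for groups $\alpha\sq\beta$.
Call $(\beta,x)$ and $(\beta,y)$ {\em equivalent}\/ if $c_k(x)=c_k(y)$ and $F^k_\beta(x)=F^k_\beta(y)$.

Grow a forest from the roots, expanding a node by its children unless it is equivalent to a proper ancestor.
Along an infinite branch, the index would eventually be a constant $\beta$.
From then on $F^k_\beta$ would decrease weakly by~(1), and so would stabilize.
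As there are finitely many colours, two nodes of the branch would be equivalent, which is impossible.
By K\"onig's Lemma the forest is finite.
Let $W_k$ be the set of expanded pairs.
It contains the roots, and every child of a member is equivalent to a member.
Put
$$c_{k+1}(y)=c_k(y)\cup\{(k,\alpha,x):\ \alpha\text{ an index},\ x\text{ occurs in }W_k,\ x\cov^k_\alpha y\}.$$
This is a colouring by~(1) and~(4).
For $k\leq l$, $c_l(x)\subseteq c_l(y)$ implies $c_k(x)\subseteq c_k(y)$, and ${\cov^l_\alpha}\subseteq{\cov^k_\alpha}$ by~(7).

\paragraph{The finite model}
The states of $M'$ are the triples $(k,\beta,x)$ with $(\beta,x)\in W_k$.
We call $k$ the {\em layer}\/ of such a state.
For $w=(k,\beta,x)$, $w'=(l,\gamma,y)$ and an index $\alpha$, put
$$w\,T_\alpha\,w'\quad\text{iff}\quad\alpha\sq\beta,\ \ x\cov^k_\alpha y,\ \text{ and }\ \bigl(k<l,\text{ or }k=l\text{ and }\alpha\sq\gamma\bigr).$$
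By~(2), $\alpha\sq\alpha'$ implies $T_{\alpha'}\subseteq T_\alpha$.
Define
\begin{itemize}
\item $w\leq'w'$ iff $w\,T_\beta\,w'$ and $c_k(x)\subseteq c_k(y)$,
\item $w\,R'(\alpha)\,w'$ iff $w=w'$, or both $w\,T_\alpha\,w'$ and $w'\,T_\alpha\,w$,
\item $w\in V'(p)$ iff $p\in c_0(x)$.
\end{itemize}

\begin{claim}
$T_\alpha$ is transitive and $T_\alpha\circ{\leq'}\subseteq T_\alpha$.
\end{claim}
\begin{proofclaim}
Transitivity follows from~(1) and~(7).
Let $w\,T_\alpha\,w'\leq'w''=(m,\delta,z)$, with $w,w'$ as above.
If $k<l$ then $(k,\alpha,x)\in c_l(y)\subseteq c_l(z)$.
Hence $x\cov^k_\alpha z$ and $k<m$, as required.
If $k=l$ then $\alpha\sq\gamma$, so $w'\,T_\alpha\,w''$ and transitivity applies.
\end{proofclaim}
It follows that $\leq'$ is a preorder, so $M'$ is a model.

\begin{claim}
For every group $\alpha$, $T_\alpha\subseteq{\leq'}\circ R'(\alpha)\circ{\leq'}$.
\end{claim}
\begin{proofclaim}
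Let $w\,T_\alpha\,w'$.
By~(3), there is $z$ with $x\,S_\alpha\,z$, $c_k(z)=c_k(y)$ and $z\cov^k_\alpha y$.
Choose $v_0\leq z$ with $x\,({\leq}\circ R(\alpha))\,v_0$.
Choose $v\in Y(x,\alpha)$ with $c_k(v)=c_k(v_0)$ and $v\cov^k_\alpha v_0$.
Then $v\cov^k_\alpha y$ and $c_k(v)\subseteq c_k(y)$.
The state $u$ fixed for $v$ satisfies $x\cov^k_\beta u$ and $c_k(x)\subseteq c_k(u)$.
By the symmetry of $R(\alpha)$, also $F^k_\alpha(u)=F^k_\alpha(v)$.
Take $(\beta,u'),(\alpha,v')\in W_k$ equivalent to $(\beta,u),(\alpha,v)$.
By~(2), $F^k_\alpha(u')=F^k_\alpha(u)$.
Therefore $w\leq'(k,\beta,u')\,R'(\alpha)\,(k,\alpha,v')\leq'w'$.
\end{proofclaim}

The relations $R'(\alpha)$ are reflexive and symmetric, and they shrink along $\sq$.
Suppose $w_0\,R'(\alpha)\,w_1\leq'w_2\,R'(\alpha)\,w_3$.
If $w_0=w_1$ then $(w_0,w_3)$ is already in ${\leq'}\circ R'(\alpha)\circ{\leq'}$.
Otherwise $w_0\,T_\alpha\,w_3$ by the first claim, and the second claim applies.
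So $M'$ is a $\overline\C$-model.

\begin{claim}
Let $w=(k,\beta,x)$ and $B\in\Sigma$.
If $B\notin c_0(x)$ then $w\not\models B$.
If $B\in c_0(x)$ and $B$ has depth at most $k$ then $w\models B$.
\end{claim}
\begin{proofclaim}
For $y\in W$, let $\hat y=(d,\infty,z)$, where $z\in Z$, $c_d(z)=c_d(y)$ and $y\cov^d_\infty z$.
By~(1), (2) and~(7), $x\leq y$ implies $w\leq'\hat y$.
Along $\leq'$, the layer and the $c_0$-colour increase weakly.
Along $R'(\alpha)$, the layer is constant and the underlying states $x_1,x_2$ satisfy $x_1\cov^0_\alpha x_2\cov^0_\alpha x_1$.
By~(3) and Proposition~\ref{p:S}, we then have
\begin{itemize}
\item[$(\ast)$] if $\bx\alpha C\in c_0(x_1)$ then $C\in c_0(x_2)$; if $\di\alpha C\in\Sigma\setminus c_0(x_1)$ then $C\notin c_0(x_2)$.
\end{itemize}
We argue by induction on $B$.
Atoms, constants, $\wedge$ and $\vee$ are immediate.

Suppose $B\notin c_0(x)$.
If $B=C\to D$, take $y\geq x$ satisfying $C$ but not $D$.
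Then $w\leq'\hat y$, and since $\hat y$ is in layer $d$, it satisfies $C$ but not $D$.
If $B=\bx\alpha C$, write $\hat x=(d,\infty,z)$ and take $y$ with $z\,S_\alpha\,y$ and $y\not\models C$.
Then $w\leq'\hat x\,T_\alpha\,\hat y$ and $\hat y\not\models C$.
The second claim and Proposition~\ref{p:S} give $w\not\models B$.
If $B=\di\alpha C$, then by $(\ast)$ no $({\geq'}\circ R'(\alpha))$-successor of $w$ has $C$ in its colour, so none satisfies $C$.

Suppose $B\in c_0(x)$ has depth at most $k$.
If $B=C\to D$, a state above $w$ that satisfies $C$ has $B$ and $C$ in its colour.
So it has $D$ in its colour, and it satisfies $D$ because its layer is at least $k$.
If $B=\bx\alpha C$, then by $(\ast)$ every $({\leq'}\circ R'(\alpha))$-successor of $w$ has $C$ in its colour, and its layer is at least $k$.
If $B=\di\alpha C$ then $k\geq1$.
Take $y$ with $y\,S_\alpha\,x$ and $y\models C$.
Take $y'\in Y_{k-1}$ with $c_{k-1}(y')=c_{k-1}(y)$ and $y'\cov^{k-1}_\infty y$.
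Then $(k-1,\infty,y')$ satisfies $C$ and is a $T_\alpha$-predecessor of $w$.
The second claim and Proposition~\ref{p:S} give $w\models B$.
\end{proofclaim}
If $y\not\models A$ in $M$ then $\hat y\not\models A$ in $M'$.
Proposition~\ref{p:std} completes the proof.
\qed\end{proof}

Formulas true in $M$ may fail in the lower layers of $M'$.
With one agent this can be avoided.

\begin{proposition}\label{p:one}
Let $|\Ag|=1$ and let $\Sigma$ be a finite set of formulas closed under subformulas.
For every introspective model there is a finite $\C_\kint^\sta$-model in which the same members of $\Sigma$ are true.
\end{proposition}
\begin{proof}
Let $\alpha$ be the only group.
Run the preceding construction with $d=0$, taking as roots the pairs $(\alpha,x)$ for $x\in Y_0\cup Z$.
Every state now has index $\alpha$, so $T_\alpha$ is just $\cov^0_\alpha$ on the underlying states.
The first two claims are unchanged.
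In the third, put $\hat y=(0,\alpha,z)$ and use $(0,\alpha,y')$ as the witness for a diamond.
No step lowers the layer, so the claim holds without any restriction on depth.
Conclude by Proposition~\ref{p:std}.
\qed\end{proof}

\section{Axiomatization and canonical model construction}
\paragraph{Intuitionistic modal logics}
The logic $\L_\kall$ is generated by the instances of the axioms of $\IPL$ and of $(\Ax1)$--$(\Ax5)$ below, under modus ponens and $(\Ru1)$--$(\Ru3)$.
$$\begin{array}{l@{\quad}l}
(\Ax1)\ \bx\alpha p\wedge\bx\alpha q\to\bx\alpha(p\wedge q)&(\Ax8)\ \bx\alpha p\to p\\
(\Ax2)\ \di\alpha(p\vee q)\to\di\alpha p\vee\di\alpha q&(\Ax9)\ p\to\di\alpha p\\
(\Ax3)\ \bx\alpha\top&(\Ax10)\ p\to\bx\alpha\di\alpha p\\
(\Ax4)\ \neg\di\alpha\bot&(\Ax11)\ \di\alpha\bx\alpha p\to p\\
(\Ax5)\ \bx\alpha(p\vee q)\to((\di\alpha p\to\bx\alpha q)\to\bx\alpha q)&(\Ax12)\ \bx\alpha p\vee\bx\beta p\to\bx{\alpha\cup\beta}p\\
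(\Ax6)\ p\to\bx\alpha p&(\Ax13)\ \di{\alpha\cup\beta}p\to\di\alpha p\wedge\di\beta p\\
(\Ax7)\ \bx\alpha p\to\neg\neg\di\alpha p&
\end{array}$$
To these, $\L_\kdox$ adds $(\Ax6)$, $\L_\kepi$ adds $(\Ax6)$ and $(\Ax7)$, $\L_\kpar$ adds $(\Ax8)$--$(\Ax11)$, and $\L_\kint$ adds $(\Ax8)$--$(\Ax11)$ and $(\Ax14)$.
For each kind $x$, $\L_x^\D$ adds $(\Ax12)$ and $(\Ax13)$ to $\L_x$.
The {\em class of $\L_x$}\/ is $\C_x$, and the {\em class of $\L_x^\D$}\/ is $\C_x^\sta$.

\paragraph{Hypotheses}
Let $\L$ be one of the ten logics and $\C$ its class.
We write $\Phi\vdash_\L A$ if $A$ is derivable from the members of $\Phi$ and the instances of the axioms of $\L$ by the above rules.
The hypotheses are global: the rules apply to them, although substitution does not.
For $\star$-formulas, $\vdash_\L^\star$ is defined likewise, with $(\Ax18)$, $(\Ax19)$, $(\Ru4)$ and $(\Ru5)$ added.

\paragraph{Theories}
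Let $\Lambda$ be the set of consequences of some $\Phi$ under $\vdash_\L$ or under $\vdash_\L^\star$, and assume $\bot\notin\Lambda$.
In this section we work in the corresponding language.
A {\em theory}\/ is a superset of $\Lambda$ closed under modus ponens.
It is {\em prime}\/ if it omits $\bot$ and contains a disjunct of each disjunction it contains.
A nonempty set $I$ is {\em directed}\/ if for all $B,C\in I$ there is $D\in I$ with $B\vee C\to D\in\Lambda$.
As usual, a theory disjoint from a directed set extends to a maximal such theory, which is prime.
For prime theories, put $\Gamma\,R(\alpha)\,\Delta$ iff for all $B$, $\bx\alpha B\in\Gamma$ implies $B\in\Delta$, and $B\in\Delta$ implies $\di\alpha B\in\Gamma$.

\paragraph{Existence properties}
The next two propositions adapt those of~\cite{BG1,Bal}.
We prove them because $\Lambda$ need not be closed under substitution, and because we have to omit a whole directed set.

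\begin{proposition}\label{p:box}
Let $I$ be directed and let $\Gamma$ be a theory containing no $\bx\alpha B$ with $B\in I$.
There are prime theories $\Delta,\Theta$ with $\Gamma\subseteq\Delta\,R(\alpha)\,\Theta$ and $\Theta\cap I=\emptyset$.
\end{proposition}
\begin{proof}
Extend $\Gamma$ to a maximal theory $\Delta$ disjoint from the directed set $\{\bx\alpha B:B\in I\}$.
By $(\Ax2)$ and $(\Ax4)$, $J=\{C:\di\alpha C\notin\Delta\}$ is directed.
By $(\Ax1)$, $(\Ax3)$ and $(\Ru1)$, $\{D:\bx\alpha D\in\Delta\}$ is a theory.
It suffices to show that this theory is disjoint from the directed set $\{C\vee B:C\in J,B\in I\}$.

Suppose $\bx\alpha(C\vee B)\in\Delta$ with $C\in J$ and $B\in I$.
By maximality, $\di\alpha C\to\bx\alpha B'\in\Delta$ for some $B'\in I$.
As $I$ is directed, we may assume $B=B'$.
Then $(\Ax5)$ gives $\bx\alpha B\in\Delta$, a contradiction.
\qed\end{proof}

\begin{proposition}\label{p:dia}
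If $\Gamma$ is prime and $\di\alpha B\in\Gamma$, there are prime theories $\Delta,\Theta$ with $\Gamma\supseteq\Delta\,R(\alpha)\,\Theta$ and $B\in\Theta$.
\end{proposition}
\begin{proof}
By $(\Ru2)$, the theory generated by $B$ is disjoint from the directed set $J=\{C:\di\alpha C\notin\Gamma\}$.
Extend it to a maximal such theory $\Theta$.
It suffices to show that the theory generated by $\{\di\alpha D:D\in\Theta\}$ is disjoint from the directed set $\{G\vee\bx\alpha C:G\notin\Gamma,C\notin\Theta\}$.

Otherwise, by $(\Ru2)$, $\di\alpha D\to G\vee\bx\alpha C\in\Lambda$ for some $D\in\Theta$, $G\notin\Gamma$ and $C\notin\Theta$.
By maximality, $C\to C'\in\Theta$ for some $C'\in J$.
Put $D'=D\wedge(C\to C')$.
Then $\di\alpha D'\to G\vee\bx\alpha(D'\to C')\in\Lambda$, and $(\Ru3)$ gives $\di\alpha D'\to G\vee\di\alpha C'\in\Lambda$.
But $D'\in\Theta$, so $\Gamma$ contains $\di\alpha D'$, while it contains neither $G$ nor $\di\alpha C'$.
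\qed\end{proof}

\paragraph{Canonical model construction}
The {\em canonical model}\/ of $\Lambda$ consists of the prime theories, ordered by inclusion, with the relations $R(\alpha)$ and $V(p)=\{\Gamma:p\in\Gamma\}$.

\begin{proposition}\label{p:can}
The canonical model is a $\overline\C$-model.
Membership in prime theories obeys the satisfaction clauses of all connectives other than $\bx{\alpha^\star}$ and $\di{\alpha^\star}$.
\end{proposition}
\begin{proof}
The propositional clauses are standard.
The modal clauses follow from Proposition~\ref{p:box} with $I=\{B\}$ and from Proposition~\ref{p:dia}.

For $\alpha\subseteq\beta$, $(\Ax12)$ and $(\Ax13)$ give $R(\beta)\subseteq R(\alpha)$.
Axiom $(\Ax6)$ makes the frame doxastic.
With $(\Ax7)$ and $(\Ax4)$, no prime theory contains $\bx\alpha\bot$, so ${\subseteq}\circ R(\alpha)$ is serial.
Axioms $(\Ax8)$ and $(\Ax9)$ give reflexivity.
Axioms $(\Ax10)$ and $(\Ax11)$ give symmetry: if $\Gamma\,R(\alpha)\,\Delta$, then $\bx\alpha B\in\Delta$ yields $\di\alpha\bx\alpha B\in\Gamma$ and so $B\in\Gamma$, while $B\in\Gamma$ yields $\bx\alpha\di\alpha B\in\Gamma$ and so $\di\alpha B\in\Delta$.

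Finally, assume $(\Ax14)$ and $\Gamma\,(R(\alpha)\circ{\subseteq}\circ R(\alpha))\,\Gamma'$.
Then $\bx\alpha B\in\Gamma$ implies $B\in\Gamma'$.
Proposition~\ref{p:box}, applied to the complement $I$ of $\Gamma'$, gives $\Gamma\subseteq\Delta\,R(\alpha)\,\Theta\subseteq\Gamma'$.
So the frame is introspective.
\qed\end{proof}

\section{Soundness and completeness}
We begin with arbitrary frames.
This already settles the two conjectures about introspection.

\begin{proposition}[Soundness/completeness]\label{p:comp}
Let $\L$ be one of the ten logics and $\C$ its class.
For all sets $\Phi\cup\{A\}$ of formulas, $\Phi\vdash_\L A$ iff $A$ is true in every $\C$-model in which all members of $\Phi$ are true.
\end{proposition}
\begin{proof}
Those of $(\Ax1)$--$(\Ax13)$ that are axioms of $\L$ are valid on $\C$ by~\cite[Propositions~2 and~4--7]{Bal}.
By heredity, so are their instances.
Soundness follows by Propositions~\ref{p:S} and~\ref{p:rules}.
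If $\Phi\nvdash_\L A$, some prime theory omits $A$, whereas all prime theories contain $\Phi$.
Apply Propositions~\ref{p:can} and~\ref{p:std}.
\qed\end{proof}

\begin{proposition}\label{p:conj}
The extension of $\L_\kpar$ by $(\Ax14)$ and $(\Ax15)$ and its extension by $(\Ax16)$ and $(\Ax17)$ both equal $\L_\kint=\Log(\C_\kint)$.
The corresponding extensions of $\L_\kpar^\D$ both equal $\L_\kint^\D=\Log(\C_\kint^\sta)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{p:S}, the four extensions are sound for the stated classes.
Each contains $(\Ax14)$, since $(\Ax10)$ gives $\bx\alpha p\to\bx\alpha\di\alpha\bx\alpha p$, and $(\Ax17)$ with $(\Ru1)$ gives $\bx\alpha\di\alpha\bx\alpha p\to\bx\alpha\bx\alpha p$.
Now use Proposition~\ref{p:comp}.
\qed\end{proof}

We turn to finite frames, first for the eight logics of~\cite{Bal} with common knowledge.\footnote{Applying an induction rule to the formula that describes a set of states of a finite model is the classical method of Kozen and Parikh~\cite{KP}. See~\cite{JM,Zen} for intuitionistic boxes.}

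\begin{proposition}[Soundness/completeness]\label{p:ck}
Let $\L$ be one of the eight logics of kind other than $\kint$, and let $\C$ be its class.
Let $\Phi\cup\{A\}$ be a finite set of $\star$-formulas with $n$ subformulas in all.
The following are equivalent:
\begin{enumerate}
\item $\Phi\vdash_\L^\star A$,
\item $A$ is true in every $\C$-model in which all members of $\Phi$ are true,
\item the same holds for the $\C$-models with at most $2^{2n+|\Ag|+2}$ states.
\end{enumerate}
\end{proposition}
\begin{proof}
Soundness is as before, so only $(3)\Rightarrow(1)$ needs proof.
Suppose $\Phi\nvdash_\L^\star A$, and let $\Lambda$ be the set of consequences of $\Phi$.
Let $\Sigma$ be the set of the $n$ subformulas and put $\Gamma_\Sigma=\Gamma\cap\Sigma$.
Consider the model whose states are the sets $\Gamma_\Sigma$ for prime $\Gamma$, ordered by inclusion, with atoms interpreted by membership and with relations $\{(\Gamma_\Sigma,\Delta_\Sigma):\Gamma\,R(\alpha)\,\Delta\}$.
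For the four kinds in question, the conditions defining $\overline\C$ pass directly from the canonical frame to this one.

\begin{claim}
For $B\in\Sigma$ and prime $\Gamma$, $\Gamma_\Sigma\models B$ iff $B\in\Gamma$.
\end{claim}
\begin{proofclaim}
We use induction on $B$.
The cases without $\star$ are the usual ones for a filtration, given Proposition~\ref{p:can}.
Let $B$ be $\bx{\alpha^\star}C$ or $\di{\alpha^\star}C$.
Let $\chi$ be the disjunction of the conjunctions $\bigwedge\Delta_\Sigma$ over the states $\Delta_\Sigma$ satisfying $B$.
By heredity, $\chi\in\Gamma$ iff $\Gamma_\Sigma\models B$.

Let $B=\bx{\alpha^\star}C$.
By $(\Ax18)$, if a state contains $B$ then its $({\leq}\circ R^\cup(\alpha))$-successors contain $B$ and $C$.
Hence $B\in\Gamma$ implies $\Gamma_\Sigma\models B$.
Conversely, suppose $\chi\in\Delta$ and $\Delta\,({\subseteq}\circ R(\{a\}))\,\Theta$ with $a\in\alpha$.
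Then $\Theta_\Sigma$ satisfies $C$ and $B$, so $C\wedge\chi\in\Theta$.
Thus every prime theory containing $\chi$ contains $E_\alpha(C\wedge\chi)$, and so $\chi\to E_\alpha(C\wedge\chi)\in\Lambda$.
By $(\Ru4)$, $\chi\to B\in\Lambda$.

Let $B=\di{\alpha^\star}C$.
By $(\Ax19)$, a state contains $B$ if one of its $({\geq}\circ R^\cup(\alpha))$-successors contains $C$ or $B$.
Hence $\Gamma_\Sigma\models B$ implies $B\in\Gamma$.
Conversely, if $\hat E_\alpha(C\vee\chi)\in\Delta$, Proposition~\ref{p:dia} gives such a successor of $\Delta_\Sigma$ satisfying $C$ or $B$, whence $\chi\in\Delta$.
So $\hat E_\alpha(C\vee\chi)\to\chi\in\Lambda$.
By $(\Ru5)$, $B\to\chi\in\Lambda$.
\end{proofclaim}
This model has at most $2^n$ states, makes $\Phi$ true and refutes $A$.
Apply Proposition~\ref{p:std}.
\qed\end{proof}

In particular, for these eight logics $\vdash_\L^\star$ is decidable on finite sets of hypotheses.
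By soundness and Proposition~\ref{p:comp}, it is conservative over $\vdash_\L$.

\begin{proposition}[Completeness for finite frames]\label{p:main}
Each of the ten logics is the logic of the finite frames in its class, and is decidable.
\end{proposition}
\begin{proof}
Combine Proposition~\ref{p:comp} with Proposition~\ref{p:fmp} for the kind $\kint$, and with Proposition~\ref{p:ck} for the other kinds.
To decide membership, search in parallel for a derivation and for a finite countermodel.
\qed\end{proof}

\section{Results about computability}
For the eight original logics the complexity can be determined exactly.
The proof shows that the elimination of types, as in Pratt~\cite{Pra}, may be stopped after cubically many rounds.

\begin{proposition}\label{p:pspace}
Membership in each of the eight logics of kind other than $\kint$ is $\PSPACE$-complete.
\end{proposition}
\begin{proof}
A preordered set lies in every basic class when all $R(\alpha)$ are the identity.
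So the logics are conservative over $\IPL$, which is $\PSPACE$-hard~\cite{Sta}.

For the upper bound, let $\C$ be the class of $\L$, let $\Sigma$ be the set of subformulas of $A$ and let $n=|\Sigma|$.
For $\tau,\tau'\subseteq\Sigma$, put $\tau\,\rho_\alpha\,\tau'$ if for all $\beta\sq\alpha$, $\bx\beta B\in\tau$ implies $B\in\tau'$, and $\di\beta B\in\Sigma\setminus\tau$ implies $B\notin\tau'$.
For $\kdox$ and $\kepi$, require also $\tau\subseteq\tau'$.
For $\kpar$, require also the two implications with $\tau$ and $\tau'$ exchanged.
A {\em type}\/ is a set $\tau\subseteq\Sigma$ that respects the classical clauses for $\top,\bot,\wedge,\vee$ within $\Sigma$, is closed under modus ponens and, for $\kpar$, satisfies $\tau\,\rho_\alpha\,\tau$ for all $\alpha$.

Let $G_0$ be the set of types.
Let $G_{m+1}$ consist of the $\tau\in G_m$ having the following {\em witnesses}\/ $\tau',\tau''$ in $G_m$:
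\begin{itemize}
\item for each $B\to C\in\Sigma\setminus\tau$: $\tau\subseteq\tau'$ with $B\in\tau'$ and $C\notin\tau'$,
\item for each $\bx\alpha B\in\Sigma\setminus\tau$: $\tau\subseteq\tau'\,\rho_\alpha\,\tau''$ with $B\notin\tau''$,
\item for each $\di\alpha B\in\tau$: $\tau\supseteq\tau'\,\rho_\alpha\,\tau''$ with $B\in\tau''$,
\item for each $\alpha$, if the kind is $\kepi$: $\tau\subseteq\tau'\,\rho_\alpha\,\tau''$.
\end{itemize}
We show that $A\notin\L$ iff some $\tau\in G_{(n+1)^3}$ omits $A$.
This condition can be checked in alternating polynomial time, hence in polynomial space~\cite{CKS}.
The types realized in a $\C$-model lie in every $G_m$, which gives one direction.

For the other, take as states the triples $(j,k,\tau)$ with $0\leq j\leq k\leq n$ and $\tau\in G_r$, where
$$r=k(n+1)^2+j(n+1)+(n-|\tau|)+1\leq(n+1)^3.$$
Let $(j,k,\tau)$ be a state and let $\tau'$ be $\tau$ or one of its witnesses in $G_{r-1}$.
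For $0\leq j'\leq k'$, the triple $(j',k',\tau')$ is then a state if $(k',j')$ is lexicographically smaller than $(k,j)$, and also if $(k',j')=(k,j)$ and $\tau\subseteq\tau'$.
This accounts for all the states used below.

Put $(j,k,\tau)\leq(j',k',\tau')$ iff $j\leq j'$, $k\geq k'$ and $\tau\subseteq\tau'$.
Relate these triples by $R(\alpha)$ iff $k=k'$, $|j-j'|\leq1$ and $\tau\,\rho_\alpha\,\tau'$, requiring $j=j'$ for $\kdox$ and $\kepi$.
Interpret atoms by membership.
This is a $\overline\C$-model, seriality for $\kepi$ being given by the last family of witnesses.

\begin{claim}
Let $B\in\Sigma$ have depth $\delta$.
If $B\in\tau$ and $\delta\leq j$ then $(j,k,\tau)\models B$.
If $B\notin\tau$ and $\delta\leq\max(j,k-1)$ then $(j,k,\tau)\not\models B$.
\end{claim}
\begin{proofclaim}
We use induction on $B$.
Only implications, boxes and diamonds need attention.

Let $B\in\tau$ and $\delta\leq j$.
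If $B=C\to D$, a higher state has first coordinate at least $j$.
If it satisfies $C$, its type contains $C$, hence $D$, so it satisfies $D$.
If $B=\bx\alpha C$, every $({\leq}\circ R(\alpha))$-successor has $C$ in its type and first coordinate at least $j-1$.
If $B=\di\alpha C$, the witnesses give $(j,k,\tau)\geq(j-1,k,\tau')\,R(\alpha)\,(j-1,k,\tau'')\models C$.

Let $B\notin\tau$ and $\delta\leq m$, where $m=\max(j,k-1)$.
If $B=\di\alpha C$, every $({\geq}\circ R(\alpha))$-successor omits $C$ from its type and has second coordinate at least $k$.
It refutes $C$, whose depth is at most $k-1$.
In the other two cases it suffices to refute $B$ at the state $(m,m,\tau)\geq(j,k,\tau)$, whose witnesses we now use.
For an implication, take $(m,m,\tau')$.
For a box, take $(m,m,\tau')\,R(\alpha)\,(m-1,m,\tau'')$, except for $\kdox$ and $\kepi$, where $\tau\subseteq\tau''$ and the last state is replaced by $(m,m,\tau'')$.
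\end{proofclaim}
If $\tau\in G_{(n+1)^3}$ omits $A$ then $(n,n,\tau)$ is a state refuting $A$.
By Propositions~\ref{p:std} and~\ref{p:comp}, $A\notin\L$.
\qed\end{proof}

Our last result shows that the kind $\kint$ has to be excluded from Proposition~\ref{p:ck} as soon as there are two agents, even without common knowledge.

\begin{proposition}\label{p:undec}
Let $\L$ be $\L_\kint$ or $\L_\kint^\D$, with class $\C$, and consider the relation $\Phi\vdash_\L A$ for finite $\Phi$.
If $|\Ag|=1$, it is complete for finite $\C$-models and decidable.
If $|\Ag|\geq2$, it is neither.
\end{proposition}
\begin{proof}
Completeness for finite models implies decidability, as in Proposition~\ref{p:main}.
For one agent it follows from Propositions~\ref{p:one} and~\ref{p:comp}.
It remains to prove undecidability when there are two agents $0$ and $1$.
We identify them with the corresponding singleton groups.

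Let $e_1,e_2$ be the unit vectors of $\Z^2$, and let $e,e'$ range over them.
Given a finite set $\mathcal T$ and $H_1,H_2\subseteq\mathcal T^2$, a {\em tiling}\/ is a map $f:\Z^2\to\mathcal T$ with $(f(g),f(g+e_d))\in H_d$ for all $g$ and $d\in\{1,2\}$.
The existence of a tiling is undecidable~\cite{Ber}.
By compactness, it is equivalent to the existence of such a map on $\N^2$.

\paragraph{The hypotheses}
A {\em label}\/ is a triple $\ell=(\ell_0,\ell_1,\ell_2)$ with $(\ell_0,\ell_d)\in H_d$ for $d=1,2$.
A {\em sort}\/ $(r,i,\ell)$ consists of a {\em residue}\/ $r\in(\Z/6\Z)^2$, a {\em strength}\/ $i\in\{1,2,3\}$ and a label.
For a point or a residue $g$, let $\eps(g)\in\{0,1\}$ be the parity of the sum of its coordinates.
Take two atoms $\mathsf p_{r,i,\ell}$ and $\mathsf q_{r,i,\ell}$ for each sort.
With respect to that sort, a state $s$
\begin{itemize}
\item {\em is a source}\/ if $s\models\mathsf p_{r,i,\ell}$, and {\em has a source behind}\/ if $s\models\di{\eps(r)}\mathsf p_{r,i,\ell}$,
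\item {\em is a target}\/ if $s\not\models\mathsf q_{r,i,\ell}$, and {\em has a target ahead}\/ if $s\not\models\bx{\eps(r)}\mathsf q_{r,i,\ell}$.
\end{itemize}
Let $p_r,P_r,q_r,Q_r$ be the greatest strengths for which these four statements hold at $s$ with residue $r$ and some label, or $0$ if there is none.
Consider the following conditions on $s$, for all sorts and $d=1,2$.
We also include their duals, which exchange source with target, behind with ahead, and $p,P$ with $q,Q$.
\begin{description}
\item[(C1)] A source behind and a target ahead with equal residues have equal labels.
\item[(C2)] If $s$ is a source of sort $(r,i,\ell)$, it has a source behind of some sort $(r+e_d,2,\ell')$ with $\ell'_0=\ell_d$.
\item[(C3)] If $p_r+Q_r\geq4$ then $Q_r=3$, $q_{r+e_d}\geq1$ and $Q_{r+e_d}\geq2$.
\item[(C4)] If $p_r+Q_r\geq4$ and $P_r=3$ then $P_{r+e_d}=3$.
\end{description}
Together they form a Boolean combination of finitely many statements $s\models B$.
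Write it in conjunctive normal form.
A clause ``if $s$ satisfies all $B_i$ then it satisfies some $C_j$'' holds at every state iff $\bigwedge_iB_i\to\bigvee_jC_j$ is true in the model.
So we can compute a finite set $\Phi$ that is true in a model iff the conditions hold everywhere.
Let
$$A=\bigvee\nolimits_\ell\mathsf p_{0,3,\ell}\to\bigwedge\nolimits_\ell\bx0\mathsf q_{0,3,\ell}.$$
By Propositions~\ref{p:std} and~\ref{p:comp}, it suffices to show that a tiling exists iff some $\overline\C$-model makes $\Phi$ true and refutes $A$.

\paragraph{From a model to a tiling}
We use Proposition~\ref{p:S} throughout.
From now on, a source or a target is a state together with a sort for which it is one.
A source $x$ and a target $y$ are {\em partners}\/ if they have the same residue $r$, their strengths add up to at least $4$, and $x\,S_{\eps(r)}\,y$.
As $A$ fails, partners exist.
For each source or target $x$ and $d\in\{1,2\}$, fix a source or target $xd$ given by (C2) or its dual.
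By iteration, $xw$ is defined for all words $w\in\{1,2\}^*$.
Let $f_x(w)$ be the component $\ell_0$ of the label of $xw$.

Let $x,y$ be partners of residue $r$.
Choose $u,v$ with $x\leq u\,R(\eps(r))\,v\leq y$.
By heredity, $p_r+Q_r\geq4$ at $u$ and $q_r+P_r\geq4$ at $v$.
By (C3) and its dual, $Q_r=3$ at $u$ and $P_r=3$ at $v$.
Since $u$ and $v$ are $S_{\eps(r)}$-related in both directions, $P_r=Q_r=3$ at both.
For the residue $r+e_d$, (C3) and (C4) now provide a target $u_d$ located at $u$, a target $z$ of strength at least $2$ ahead of $u$, and a source $z'$ of strength $3$ behind $u$.
The pairs $(xd,z)$, $(z',z)$ and $(z',u_d)$ are partners.
Dually, there is a source $v_d$ of residue $r+e_d$ located at $v$.
We obtain:
\begin{itemize}
\item[(a)] $xd$ is linked to $u_d$, and $yd$ to $v_d$, by a chain of three pairs of partners;
\item[(b)] $u_dd'$ is a partner of both $v_dd'$ and $v_{d'}d$, for all $d,d'\in\{1,2\}$.
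\end{itemize}
For (b), note that all three have strength $2$ and residue $r+e_d+e_{d'}$, whose parity is $\eps(r)$, and that $v\,S_{\eps(r)}\,u$.

We show that $f_x(w)=f_y(w)$ for all partners $x,y$, by induction on the length of $w$.
By (C1), partners have the same label, which settles the lengths $0$ and $1$.
For longer words, (a), (b) and the induction hypothesis give
$$f_x(dd'w)=f_{u_d}(d'w)=f_{u_dd'}(w)=f_{v_dd'}(w)=f_{v_d}(d'w)=f_y(dd'w).$$
Using the other partner in (b), we then get
$$f_x(dd'w)=f_{u_dd'}(w)=f_{v_{d'}d}(w)=f_y(d'dw)=f_x(d'dw).$$
By (a), every $xw'$ has a partner, so this identity also holds for $xw'$ in place of $x$.
Hence $f_x(w)$ depends only on the numbers of $1$s and $2$s in $w$.
By (C2) and the definition of labels, the resulting map on $\N^2$ respects $H_1$ and $H_2$.

\paragraph{Profiles}
For the converse we build a frame that does not depend on the tiles.
For $g\in\Z^2$, let $\mu_g:\Z^2\to\{0,2,3\}$ be $3$ at $g$, $2$ at the other points of the form $g\pm e+e'$, and $0$ elsewhere.
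Its support has parity $\eps(g)$.
A {\em profile}\/ $(p,P)$ consists of a {\em role}\/ $p:\Z^2\to\{0,1,2,3\}$ and a {\em record}\/ $P:\Z^2\to\{0,2,3\}$ such that, for all $g$ and $e$,
$$p\leq P,\qquad p_g>0\Rightarrow P_{g+e}>0,\qquad P_g=3\Rightarrow P\geq\mu_g.$$
Profiles are ordered pointwise and closed under the pointwise maximum $\vee$.
For $\eps\in\{0,1\}$, let $P|\eps$ agree with $P$ on the points of parity $\eps$ and vanish elsewhere.
For a profile $\pa=(p,P)$, let $\pa|\eps$ be the profile $(0,P|\eps)$.
We need three particular profiles, in which unspecified values are $0$.
\begin{itemize}
\item $\theta_g$ has role $2$ at $g$, and record $2$ at $g$, $g+e_1$ and $g+e_2$.
\item $\sigma_g$ has role $1$ and record $2$ at $g+e_1$ and $g+e_2$. On parity $\eps(g)$ its record is $\mu_g$.
\item $\lambda_g$ is the maximum of the four profiles $\sigma_{g\pm e}$, with role and record at $g$ raised to $3$.
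\end{itemize}
On parity $\eps(g)$, the record of $\lambda_g$ is $\mu_g$.
On the other parity, it is $3$ exactly at the points $g\pm e$.
The role of $\lambda_g$ is at most $1$ outside $g$, and $\theta_g\leq\lambda_g$.

\paragraph{The frame}
A state is a pair $(\pa,\pb)$ of profiles $\pa=(p,P)$ and $\pb=(q,Q)$ satisfying the following conditions and their duals, in which $\pa$ and $\pb$ are exchanged.
\begin{description}
\item[(W1)] If $P_g>0$, $Q_h>0$ and $g\equiv h\pmod 6$ then $g=h$.
\item[(W2)] If $P_g=3$ then $Q|\eps(g)\leq\mu_g$.
\item[(W3)] If $p_g+Q_g\geq4$ then $\pb\geq\sigma_g$ and $\pa\in\{\theta_g,\lambda_g,\sigma_{g-e_1},\sigma_{g-e_2}\}$.
\end{description}
Put $(\pa,\pb)\leq(\pa',\pb')$ iff $\pa\leq\pa'$ and $\pb\geq\pb'$.
For $\eps\in\{0,1\}$, relate these states by $R(\eps)$ iff $\pa|\eps=\pa'|\eps$ and $\pb|\eps=\pb'|\eps$.
For all other groups, let $R(\alpha)$ be the identity.
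Exchanging the two profiles reverses $\leq$ and preserves $R$, so we may argue by duality.

The pair $u_g=(\lambda_g,\sigma_g)$ is a state.
Relative to $g$, its two records are supported in $[-2,3]^2$ and $[-1,2]^2$, which gives (W1).
Condition (W2) and its dual hold at $g$, because both records equal $\mu_g$ on that parity.
Condition (W2) holds at $g\pm e$ because $\mu_{g\pm e}$ is at least $2$ at $g+e_1$ and $g+e_2$.
The premise of (W3) holds only at $g$, and that of its dual only at $g+e_1$ and $g+e_2$.
At these points the conclusions hold by the definition of $\lambda_g$.
Dually, $v_g=(\sigma_g,\lambda_g)$ is a state, and $u_g\,R(\eps(g))\,v_g$.

\begin{claim}
Let $s=(\pa,\pb)$ and $t=(\pa',\pb')$ be states, and let $S_\eps={\leq}\circ R(\eps)\circ{\leq}$.
Then $s\,S_\eps\,t$ iff $\pa|\eps\leq\pa'|\eps$ and $\pb|\eps\geq\pb'|\eps$.
\end{claim}
\begin{proofclaim}
Necessity is clear.
Assume the two inequalities, and use primes for the components of $t$.

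Suppose first that $q'_h+P_h\leq3$ for all $h$ of parity $\eps$.
Put $v=(\pa|\eps,\ \pb'\vee(\pb|\eps))$.
On parity $\eps$ its records are those of $s$, and on the other parity its first record vanishes.
This gives (W1), (W2) and their duals.
The premises of (W3) and its dual never hold.
So $v$ is a state, and $s\,R(\eps)\,v\leq t$.
The case where $p_g+Q'_g\leq3$ for all $g$ of parity $\eps$ is dual.

There remains the case where $p_g+Q'_g\geq4$ and $q'_h+P_h\geq4$, with $g,h$ of parity $\eps$.
Then (W3) applies to $s$ at $g$, and its dual to $t$ at $h$.
Hence $s\leq u_g$ and $v_h\leq t$, and we are done if $g=h$.
Suppose $g\neq h$.
From $\pa\leq\lambda_g$ and $\pb'\leq\lambda_h$ we get $P_h=Q'_g=2$, so $p_g\geq2$ and $q'_h\geq2$.
Now $p_g\geq2$ excludes $\pa=\sigma_{g-e}$, and $P_h>0$ excludes $\pa=\theta_g$.
So $\pa=\lambda_g$, and dually $\pb'=\lambda_h$.
But then $P_g=3$ and $Q_h\geq Q'_h=3$, contrary to (W2) for $s$.
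\end{proofclaim}
Thus $S_0$ and $S_1$ are transitive, and the frame lies in $\overline\C$.

\begin{claim}
For every state $s=(\pa,\pb)$ and point $g$, $P_g$ is the greatest value of $p_g$ among the $S_{\eps(g)}$-predecessors of $s$.
Dually, $Q_g$ is the greatest value of $q_g$ among its $S_{\eps(g)}$-successors.
\end{claim}
\begin{proofclaim}
Put $\eps=\eps(g)$.
By the previous claim, $P_g$ is an upper bound, which settles the case $P_g=0$.
If $P_g=3$ then $P\geq\mu_g$ and $Q|\eps\leq\mu_g$, so $u_g\,S_\eps\,s$.

If $P_g=2$, put $x=(\theta_g,\ \sigma_g\vee(\pb|\eps))$.
Conditions (W1), (W2) and their duals are preserved when records decrease.
So they hold for $(\theta_g,\sigma_g)$, by comparison with $u_g$.
They hold for $(\theta_g,\pb|\eps)$, by comparison with $s$ on parity $\eps$ and trivially on the other parity.
Hence they hold for $x$.
The premise of (W3) holds only at $g$, where the conclusion is clear, and the premise of its dual holds nowhere.
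So $x$ is a state, and $x\,S_\eps\,s$.
\end{proofclaim}

\paragraph{From a tiling to a model}
Given a tiling $f$, put $\ell(g)=(f(g),f(g+e_1),f(g+e_2))$.
Make $\mathsf p_{r,i,\ell}$ true at a state iff $p_g\geq i$ for some $g$ of residue $r$ with $\ell(g)=\ell$.
Make $\mathsf q_{r,i,\ell}$ false iff $q_g\geq i$ for some such $g$.
This is a valuation.
By the last claim, having a source behind or a target ahead is described in the same way by $P_g$ or $Q_g$.

By (W1), in each of the premises of (C1), (C3) and (C4), all the statements concern one and the same point $g$.
This gives (C1), and (C3) follows from $\pb\geq\sigma_g$ in (W3).
Among the profiles listed in (W3), only $\lambda_g$ has record $3$ at $g$, which gives (C4).
Condition (C2) holds because $p_g>0$ implies $P_{g+e_d}\geq2$.
The duals hold in the same way.
So $\Phi$ is true in this model, while $A$ fails at $u_{(0,0)}$.
\qed\end{proof}

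\section{Conclusion}
The eight logics of~\cite{Bal} and their two introspective extensions are all determined by finite frames.
With two or more agents, global hypotheses separate them: derivability stays decidable for the former and becomes undecidable for the latter.
We leave two questions open.

Firstly, Proposition~\ref{p:fmp} gives no explicit bound on the size of countermodels, and we have not determined the complexity of $\L_\kint$ and $\L_\kint^\D$.

Secondly, we do not know whether $(\Ax18)$, $(\Ax19)$, $(\Ru4)$ and $(\Ru5)$ axiomatize common knowledge over these two logics.
By Proposition~\ref{p:undec}, the proof of Proposition~\ref{p:ck} cannot be carried over to them when there are two or more agents.

\end{document}
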